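\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\def\Kinf{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\W{\mathcal{W}}
\def\Sw{\mathcal{S}}
\def\mer{\hfill $\circ$}

\title{State measurement error-to-state stabilization:\\
existence, and the sharp worst-case gain $3$\\ for bracket-generating inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Design methods based on approximate models can transfer input-to-state stability (ISS) with respect to state measurement errors from a model to the plant. They do not say when a controller with this property exists, or how small its gain can be. We address both questions for locally Lipschitz control-affine plants, with errors of unknown size, unconstrained inputs and controllers with memory. (a) A set of input vector fields admits a globally ISS controller for every drift vanishing at the origin if and only if the driftless system is asymptotically controllable. (b) If the input fields are smooth and bracket generating, an event-triggered controller achieves global ISS with any exponential rate and linear gain $3+\epsilon$, whatever the dimension and the growth of the nonlinearities. (c) For the same class, one sampled-data scheme, which knows the sampling periods and a bound on them but no plant model, achieves semiglobal practical ISS under varying sampling rate with gain $3$. (d) On an analytic planar plant of this class, no causal controller achieves a linear gain below $3$. The controllers use exhaustive search and very large inputs. They establish what is achievable and are not meant as practical designs.
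\end{abstract}

\section{Introduction}
\label{sec:intro}

A stabilizing feedback may fail when it is computed from an inexact measurement of the state. The natural requirement that excludes this is input-to-state stability (ISS) \cite{Sontag89} with the measurement error as input. For actuator errors, the existence of ISS controllers is settled: every globally asymptotically controllable control-affine plant has one \cite{MRS04}. Measurement errors are harder. Freeman \cite{Freeman95} found a globally stabilizable planar plant that no continuous static feedback renders ISS with respect to them.

Vallarella and Haimovich \cite{VH19} brought this property into the framework of sampled-data design via approximate models \cite{NTK99}. They proved that semiglobal practical ISS under varying sampling rate (SP-ISS-VSR) passes from a consistent approximate model to the exact one. An exponential version is given in \cite{VCH21}. Of the two stabilizing laws for $\dot x=x^3+u$ examined in \cite{VH19}, one is SP-ISS-VSR, while the other diverges under a constant error. These results take a suitable law as given. They lead one to ask when such a controller exists, how small its gain can be, and how much of the plant must be modelled to obtain it.

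General existence results cover errors that are sufficiently \emph{small} in relation to the operating region or the sampling period \cite{Sontag99,PT06,MRS04}. For errors of arbitrary size, the results known to us need special structure. They concern strict-feedback plants \cite{FK96}, scalar affine plants under time-varying feedback \cite{Fah99}, linear plants with magnitude outputs \cite{NS98}, and polynomial plants for which a sum-of-squares program is feasible \cite{CBD23}. Switching designs for particular underactuated vehicles with measurement noise appear in \cite{AHP07}. Closest in aim is the work of Sanfelice and Teel \cite{ST05}, whose hybrid controllers apply to minimum-phase plants of relative degree one, including Freeman's example.

This paper gives existence results that require only controllability. Our main contribution is the following. If the input vector fields are smooth and bracket generating, then for every locally Lipschitz drift vanishing at the origin and all $\epsilon,\lambda>0$, some controller ensures
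\begin{equation}
\label{eq:headline}
|x(t)|\le(1+\epsilon)\exp(-\lambda t)\,|x_0|+(3+\epsilon)\|e\|
\end{equation}
for all initial states $x_0$ and all bounded errors $e$ (Theorem~\ref{thm:gain}). The hypothesis is generic when there are at least two inputs \cite{Lobry72}. No constant smaller than $3$ works for the whole class (Theorem~\ref{thm:lower}). In the semiglobal practical sense, the gain $3$ is attained without any plant model (Theorem~\ref{thm:sampled}). If nonlinear gains are accepted, asymptotic controllability of the driftless system is necessary and sufficient for a controller to exist for every such drift (Theorem~\ref{thm:char}).

The controllers try out input sequences so quickly that the driftless system is an accurate approximate model. This model is reversible, so any trial can be undone. Several ingredients are borrowed. Exhaustive search comes from universal adaptive control \cite{Mar85}, and out-and-back motions from Coron's return method \cite{Coron92}. Sampled trials and the domination of an unknown drift by fast inputs are used in extremum seeking \cite{TP01,SK13}. The adjustment of a scale to an unknown disturbance follows the zooming of \cite{LN07}. The sharp gain rests on a further observation: if the origin lies in the convex hull of several measurements of nearly the same state, then that state is nearly within $\|e\|$ of the origin. This test needs no knowledge of $\|e\|$, and Brouwer's fixed point theorem shows that no error signal can keep it from being passed.

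Section~\ref{sec:prelim} contains the setting and the analysis of the search procedure. The controllers are constructed in Section~\ref{sec:main}. Section~\ref{sec:examples} gives examples, including the lower bound, and Section~\ref{sec:concl} concludes. A steering lemma is proved in the Appendix.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm and $B(r):=\{x\in\R^n:|x|\le r\}$. For a signal, $\|e\|:=\sup_{t\ge0}|e(t)|$. The classes $\Kinf$ and $\KL$ are the usual ones. $\Phi(T)$ is the set of sequences $\{T_i\}\subset(0,T)$ with $\sum_iT_i=\infty$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem statement}

The plant and its measurement are
\begin{equation}
\label{eq:plant}
\dot x=f(x)+\sum_{i=1}^m u_ig_i(x),\quad x(0)=x_0,\qquad y=x+e,
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. Throughout, $f,g_1,\dots,g_m$ are locally Lipschitz and $f(0)=0$. The error $e$ is any bounded right-continuous function, and no bound on it is known to the controller. Our approximate model is the driftless system
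\begin{equation}
\label{eq:model}
\dot{\bar x}=\sum_{i=1}^m u_ig_i(\bar x).
\end{equation}
We use two conditions, neither of which involves $f$.
\begin{itemize}
\item \emph{Asymptotic controllability} (AC). There is $\alpha\in\Kinf$ such that, for each $\xi\in\R^n$, some locally integrable input gives a solution of \eqref{eq:model} with $\bar x(0)=\xi$, $|\bar x(t)|\le\alpha(|\xi|)$ for all $t\ge0$, and $\bar x(t)\to0$. Necessarily $\alpha(s)\ge s$.
\item \emph{Bracket generation} (BG). The $g_i$ are $C^\infty$ and, together with their iterated Lie brackets, span $\R^n$ at every point.
\end{itemize}

A \emph{controller} is any deterministic rule that assigns to a measurement history $y|_{[0,t)}$ an integrable input $u|_{[0,t)}$, consistently under restriction to shorter intervals. It need only be defined on the histories that occur. A closed-loop solution is a solution of \eqref{eq:plant} whose input is the one assigned to its own measurement history.

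We construct controllers of two kinds, both with piecewise constant inputs. An \emph{event-triggered} controller updates $u$ when a timer expires or $|y|$ reaches a threshold, and does so finitely often on every bounded interval. A \emph{sampled-data} controller reads $y$ and updates $u$ only at the instants $t_0=0$, $t_{k+1}=t_k+T_k$. As in \cite{VH19}, it knows $T_k$ at time $t_k$.

\subsection{Stability properties}

We say that the estimate
\begin{equation}
\label{eq:iss}
|x(t)|\le\beta(|x_0|,t)+\gamma(\|e\|)+R,\qquad t\ge0,
\end{equation}
\emph{holds for} $(x_0,e)$ if the closed loop has a unique solution on every interval $[0,t]$ and this solution satisfies \eqref{eq:iss}.

\begin{definition}
\label{def:iss}
Let $\beta\in\KL$ and $\gamma\in\Kinf$.
\begin{enumerate}[i)]
\item A controller renders \eqref{eq:plant} \emph{ISS} with gain $\gamma$ if \eqref{eq:iss} holds with $R=0$ for all $(x_0,e)$.
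\item A family of sampled-data controllers indexed by $\bar T>0$ renders \eqref{eq:plant} \emph{SP-ISS-VSR} with gain $\gamma$ if, for all $M,E,R>0$, there is $T^\star>0$ such that \eqref{eq:iss} holds whenever
\begin{equation}
\label{eq:data}
\bar T\le T^\star,\quad\{T_i\}\in\Phi(\bar T),\quad|x_0|\le M,\quad\|e\|\le E.
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}
By causality, $\|e\|$ in \eqref{eq:iss} may be replaced by the supremum of $|e|$ over $[0,t)$. Item ii) adapts the definition in \cite{VH19}. Here the controller may have memory and may use the bound $\bar T$ on the sampling periods, and the estimate is also required between samples.
\end{remark}

\subsection{Steering the approximate model}

Let $\iota(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. A \emph{word} is a vector $w\in\R^N$. Its \emph{path} from $\xi$ follows the flow of $g_{\iota(1)}$ for the signed time $w_1$, then that of $g_{\iota(2)}$ for the time $w_2$, and so on. The endpoint is denoted $\Psi(w,\xi)$. By splitting moves and inserting zeros, any finite sequence of moves along the $\pm g_i$ can be written as a word in $Q_N:=[-1,1]^N$, for every sufficiently large $N$.

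The next lemma follows from standard controllability arguments, given in the Appendix.

\begin{lemma}
\label{lem:steer}
Let $r\ge\rho>0$. There is $N_1$ such that the following hold for all $N\ge N_1$ and $\xi\in B(r)$.
\begin{enumerate}[i)]
\item Under (AC), some $w\in Q_N$ has a path from $\xi$ that lies in $B(\alpha(|\xi|)+\rho)$ and ends in $B(\rho)$.
\item Under (BG), there is a continuous map $\omega:B(r)\to Q_N$ such that, for every $z\in B(r)$, the path of $\omega(z)$ from $\xi$ lies in $B(\max\{|\xi|,|z|\}+\rho)$ and $|\Psi(\omega(z),\xi)-z|\le\rho$.
\end{enumerate}
\end{lemma}

\subsection{Reversible search with inexact measurements}

For each integer $N\ge1$ define the plant-independent quantities
\begin{gather*}
h_N:=2^{-N^2},\quad \W_N:=Q_N\cap h_N\mathbb{Z}^N,\quad
\Lambda_N:=N(2\,\#\W_N+1),\\
\sigma_N:=\exp(N\Lambda_N),\qquad\tau_N:=2\Lambda_N/\sigma_N.
\end{gather*}
The grid $\W_N$ divides $Q_N$ into closed cubes of side $h_N$, called \emph{cells}.

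To \emph{play} a word is to play its entries in order. To play $w_j$ is to apply an input on channel $\iota(j)$ alone, with the sign of $w_j$, until its integral equals $w_j$. There are two modes.
\begin{itemize}
\item In \emph{event-triggered mode} the input has magnitude $\sigma_N$, and $y$ is read at all times.
\item In \emph{sampled mode}, which requires $T_k\le\sigma_N^{-2}$, $y$ is read at the instants $t_k$. The magnitude on $[t_k,t_{k+1})$ is $\min\{\sigma_N,b/T_k\}$, where $b$ is the part of $|w_j|$ still to be played.
\end{itemize}
In both modes an entry in $[-1,1]$ takes time at most $2/\sigma_N$. In sampled mode it ends at a sampling instant, and $\int|u|\le1/\sigma_N$ over each sampling interval.

\begin{definition}
For $\theta>0$ and $\eta\ge0$, the \emph{sweep} $\Sw(N,\theta,\eta)$ is the following procedure.
\begin{enumerate}[1)]
\item For each $w\in\W_N$, in a fixed order, play $w$ but stop at the first reading with $|y|\ge\theta$. The readings at the initial and final instants are included. If there is no such reading, call $w$ \emph{completed} and store the final reading as $y_w$. In either case, undo the trial: play the moves just made in reverse order and with opposite signs, ignoring the readings.
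\item Look for a cell whose vertices $w$ are all completed and whose readings $y_w$ have a convex hull that meets $B(\eta)$. If there is one, play the first vertex of the first such cell, ignoring the readings. The sweep then \emph{succeeds}. Otherwise it \emph{fails}.
\end{enumerate}
\end{definition}

First crossing times are well defined because $y$ is right-continuous. A sweep plays at most $\Lambda_N$ entries. Hence it lasts at most $\tau_N$ and uses $\int|u|\le\Lambda_N$. The following lemma is our main technical result.

\begin{lemma}
\label{lem:sweep}
For all $r\ge\delta>0$ there is $N_0=N_0(r,\delta)$ with the following property. Let $N\ge N_0$, $0<\theta\le r$, $\eta\ge0$ and $\|e\|\le E\le r$. Run $\Sw(N,\theta,\eta)$ on \eqref{eq:plant}, in either mode, from a state $\xi\in B(r)$. Then the solution exists throughout the sweep and, with $\xi^+$ its final state:
\begin{enumerate}[a)]
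\item $|x|\le\max\{|\xi|,\theta+E\}+\delta$ throughout;
\item if the sweep fails, $|\xi^+-\xi|\le N^{-2}\le\delta$;
\item if it succeeds, $|\xi^+|\le E+\eta+\delta$;
\item under (AC), it succeeds if $\theta\ge\alpha(|\xi|)+E+\delta$ and $\eta\ge E+\delta$;
\item under (BG), it succeeds if $\theta\ge\max\{|\xi|,E\}+E+\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\rho:=\delta/7$, and take $N_1$ from Lemma~\ref{lem:steer} for the pair $(2r,\rho)$. Multiply $f$ and the $g_i$ by a compactly supported smooth function equal to one on $B(4r)$. It suffices to treat the modified fields. Indeed, a) confines the solution to $B(3r)$, and the paths taken below from Lemma~\ref{lem:steer} lie in $B(\theta)\subset B(r)$.

Let $L$ bound the modified fields and their Lipschitz constants. Choose $N_0\ge N_1$ such that, for $N\ge N_0$,
\begin{gather*}
L\tau_N\exp(L\Lambda_N)\le N^{-2}\le\rho,\\
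L/\sigma_N\le\rho,\qquad NL\exp(LN)h_N\le\rho.
\end{gather*}
Let $\bar x$ solve \eqref{eq:model} from $\xi$ under the input actually applied. By Gronwall's inequality, throughout the sweep
\begin{equation}
\label{eq:mismatch}
|x-\bar x|\le L\tau_N\exp(L\Lambda_N)\le N^{-2}\le\rho.
\end{equation}
Each undo returns $\bar x$ exactly to $\xi$. Thus, while a word is played, $\bar x$ follows the path of that word from $\xi$. After a failed sweep $\bar x=\xi$, which gives b).

Every point other than $\xi$ that $\bar x$ visits during a trial is reached from a reading with $|y|<\theta$ by using $\int|u|\le1/\sigma_N$. At that reading $|\bar x|\le\theta+E+\rho$, so the point lies in $B(\theta+E+2\rho)$. The undo motions and step 2) only revisit such points or $\xi$. With \eqref{eq:mismatch}, this proves a).

If $w$ and $w'$ belong to the same cell, changing one entry at a time gives
\[
|\Psi(w,\xi)-\Psi(w',\xi)|\le NL\exp(LN)h_N\le\rho.
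\]
The same bound applies to the truncations $(w_1,\dots,w_{j-1},sw_j,0,\dots,0)$, $s\in[0,1]$, of the two words. So each path lies within $\rho$ of the other. Using \eqref{eq:mismatch}, we obtain two facts for any cell $C$ and any $w'\in C$.
\begin{itemize}
\item[F1.] If the path of $w'$ lies in $B(b)$ and $b+E+2\rho<\theta$, then all vertices of $C$ are completed.
\item[F2.] If all vertices of $C$ are completed, every convex combination $\hat y$ of their readings satisfies $|\hat y-\Psi(w',\xi)|\le E+2\rho$.
\end{itemize}

If the sweep succeeds, apply F2 with $|\hat y|\le\eta$ and with $w'$ the vertex played. This gives $|\xi^+|\le\eta+E+3\rho$, which proves c).

For d), take $w'$ from Lemma~\ref{lem:steer}~i) and a cell containing it. By F1 its vertices are completed. By F2 their readings have norm at most $E+3\rho\le\eta$.

For e), take $\omega$ from Lemma~\ref{lem:steer}~ii) and let $Z:=B(E+3\rho)$. Consider the readings stored at the end of step 1), and put $y_w:=0$ for words that were not completed. Let $Y:Q_N\to\R^n$ be the multilinear interpolation of the values $y_w$. It is continuous, and on each cell it is a convex combination of the values at the vertices.

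For $z\in Z$, the path of $\omega(z)$ lies in $B(\max\{|\xi|,E\}+4\rho)$. Since $6\rho<\delta$, F1 shows that every cell containing $\omega(z)$ has all its vertices completed. By F2,
\[
|z-Y(\omega(z))|\le|z-\Psi(\omega(z),\xi)|+E+2\rho\le E+3\rho.
\]
Hence $z\mapsto z-Y(\omega(z))$ maps $Z$ continuously into itself. By Brouwer's theorem it has a fixed point $z^*$, and then $Y(\omega(z^*))=0$. Any cell containing $\omega(z^*)$ passes the test of step 2).
\end{IEEEproof}

Since \eqref{eq:mismatch} compares the plant and the model under the same input, the proof needs no continuity of the controller with respect to $y$.

\section{Main Results}
\label{sec:main}

We first describe three components shared by the two event-triggered controllers. In Sections~\ref{sec:exist} and \ref{sec:gain}, and in this description, $E:=\|e\|$. Fix a nondecreasing function $\ell\ge1$ with $|f(x)|\le\ell(r)|x|$ on $B(r)$ for all $r>0$.

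\emph{Rests.} A rest with parameters $D,r>0$ and $\nu\in(0,1]$ applies $u=0$ for the time $\min\{D/2,\nu/(2\ell(2r))\}$. If it starts at $\xi\in B(r)$, then throughout the rest
\begin{equation}
\label{eq:rest}
|x|\le\exp(\nu/2)|\xi|\le(1+\nu)|\xi|.
\end{equation}

\emph{Rounds.} A round with parameters $D,r,\nu,\delta,\theta,\eta,H$ is a rest followed by $\Sw(N,\theta,\eta)$ in event-triggered mode. Here $N$ is the least integer with $N\ge N_0(r,\delta)$ and $\tau_N\le D/2$, so a round lasts at most $D$. The round is \emph{interrupted}, and ends immediately, as soon as $|y|\ge H$. It is \emph{successful} if it is not interrupted and its sweep succeeds. Unless it is interrupted at its initial instant, continuity of $x$ gives
\begin{equation}
\label{eq:guard}
|x|\le H+E\quad\text{throughout the round}.
\end{equation}
This holds whether or not Lemma~\ref{lem:sweep} applies, and excludes finite escape within a round. An interrupted round is an initial part of the round that would have been run with the same $e$ and no interruption.

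Both controllers run rounds whose parameters depend on one positive \emph{scale}. The values $D$ and $\nu$ are fixed, and $r$ increases with the scale. An unsuccessful round multiplies the scale by at least a fixed factor greater than one. Suppose the scale is bounded along a solution. Then every run of unsuccessful rounds is finite, and the durations of successful rounds have a positive lower bound. Therefore \emph{a bounded scale implies that the solution exists for all time, with finitely many updates on bounded intervals.}

\emph{Start-up.} The first scale will be proportional to a nonzero reading. If $y(0)\ne0$, the rounds begin at $t=0$. Otherwise, for a parameter $\mu\in(0,1]$, the controller performs rests with $r=1/\mu$ and $\nu=\mu$, each cut short if $|y|\ge1$, until one ends with $y\ne0$. During this possibly infinite stage,
\begin{equation}
\label{eq:startup}
|x|\le(1+\mu)E.
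\end{equation}
Indeed, if $E\ge1/\mu$ then $|x|\le E+1\le(1+\mu)E$. If $E<1/\mu$, each rest starts with $y=0$, hence in $B(E)$, and \eqref{eq:rest} applies.

\subsection{Existence of ISS controllers}
\label{sec:exist}

\begin{theorem}
\label{thm:char}
For locally Lipschitz $g_1,\dots,g_m$, the following are equivalent.
\begin{enumerate}[i)]
\item Condition (AC) holds.
\item For every locally Lipschitz $f$ with $f(0)=0$, some event-triggered controller renders \eqref{eq:plant} ISS.
\item For $f=0$, some controller renders \eqref{eq:plant} ISS.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Clearly ii) implies iii). If iii) holds, the closed-loop solutions with $e=0$ give (AC) with $\alpha(s)=\beta(s,0)+s$.

Assume i). Take $\eta$ as the scale, set $D=\nu=\mu=1$, and let
\[
\theta=r=\alpha(14\eta)+\eta,\quad\delta=\eta/2,\quad H(\eta)=\alpha(14\eta)+3\eta.
\]
Then $H\in\Kinf$ and $H(\eta)\ge17\eta$. The first round uses $\eta_0:=|y|/6$. With $y$ the reading at the end of round $j$, set
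\[
\eta_{j+1}:=\begin{cases}
\max\{\eta_j/2,\ |y|/6\}&\text{if round $j$ is successful},\\
\max\{2\eta_j,\ |y|/6\}&\text{otherwise}.
\end{cases}
\]
Round $j$ starts with $|y|\le6\eta_j<H(\eta_j)$, so \eqref{eq:guard} always applies.

Suppose $\eta_j\ge2E$. The round starts in $B(7\eta_j)$, and by \eqref{eq:rest} the state stays in $B(14\eta_j)$ during the rest. Lemma~\ref{lem:sweep} therefore applies, with $E+\delta\le\eta_j$. By a), $|y|\le\theta+2E+\delta<H(\eta_j)$, so there is no interruption. By d), the round is successful. By c), its final reading satisfies $|y|\le2E+\eta_j+\delta<3\eta_j$. Hence $\eta_{j+1}=\eta_j/2$.

If instead $\eta_j<2E$, then \eqref{eq:guard} gives
\[
\eta_{j+1}\le\max\{4E,\ (H(2E)+2E)/6\}\le H(2E).
\]
By induction, $\eta_j\le\max\{2^{-j}\eta_0,H(2E)\}$. In particular the scale is bounded.

Let $t$ belong to round $j$. Without a start-up stage, $t\le j+1$ and $\eta_0\le(|x_0|+E)/6$. After a start-up stage, $\eta_0\le E/2$ by \eqref{eq:startup}. In both cases $\eta_j\le\max\{2^{-t}|x_0|,H(2E)\}$. From \eqref{eq:guard},
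\[
|x(t)|\le H(2^{-t}|x_0|)+H(H(2E))+E.
\]
By \eqref{eq:startup}, this ISS estimate also holds during start-up.
\end{IEEEproof}

\subsection{A gain that does not depend on the plant}
\label{sec:gain}

Under (BG), a sweep can succeed with $\eta=0$. Up to small terms, Lemma~\ref{lem:sweep} then says that a success leaves the state in $B(E)$, that the threshold $2E$ suffices for the next success, and that trials with this threshold stay in $B(3E)$. The next controller finds such a threshold without knowing $E$.

\begin{theorem}
\label{thm:gain}
Let the plant \eqref{eq:plant} satisfy (BG), and let $\epsilon,\lambda>0$. There is an event-triggered controller such that \eqref{eq:headline} holds for all $x_0$, all errors $e$ and all $t\ge0$.
\end{theorem}

\begin{IEEEproof}
Let $\mu\in(0,1/10]$, to be chosen at the end, and define
\[
\kappa:=\frac{1+\mu}{1-3\mu},\quad
J:=1+\frac{\ln(\kappa/\mu)}{\ln(1+\mu)},\quad
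D:=\frac{\mu}{\lambda J}.
\]
Take $\theta$ as the scale and set
\[
r=4\theta/\mu^2,\quad\delta=\mu^2\theta,\quad\nu=\mu^4/2,\quad\eta=0,\quad H=\theta/\mu.
\]
After start-up with parameter $\mu$, if needed, the first round uses $\theta_0:=|y|$. A successful round replaces $\theta$ by $\theta/2$. Any other round replaces it by $(1+\mu)\theta$.

Let $\bar E:=(1+4\mu)E$. For a round with initial state $\xi$ and final state $\xi^+$, write $a:=\max\{|\xi|,\bar E\}$ and $a^+:=\max\{|\xi^+|,\bar E\}$.

\begin{claim}
\label{clm:round}
Every round has the following properties.
\begin{enumerate}[1)]
\item $|x|\le\max\{a,\theta+E\}+2\mu^2\theta$ throughout.
\item If it is successful, $a^+\le\bar E+\mu^2\theta$.
\item Otherwise, $a^+\le a+2\mu^2\theta$ and $(1-2\mu^2)\theta<a+E$.
\end{enumerate}
\end{claim}

\emph{Proof of Claim~\ref{clm:round}:}
If the round is interrupted at its initial instant, then $\xi^+=\xi$ and $\theta/\mu\le a+E$, so the claim holds. Assume that it is not. If $\theta<\mu^2E$, then \eqref{eq:guard} gives $|x|\le(1+\mu)E\le\bar E$ throughout, and the claim holds again.

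In the remaining case, $E\le\theta/\mu^2$ and $|\xi|\le H+E\le2\theta/\mu^2$. By \eqref{eq:rest}, $|x|\le|\xi|+\delta\le r$ during the rest, so Lemma~\ref{lem:sweep} applies. Items a) and c) give 1) and 2). Item b) gives $a^+\le a+2\delta$ when the sweep fails without interruption.

Suppose the round is interrupted. If $a\ge\theta+E$, then 1) gives $a^+\le a+2\delta$. If $a<\theta+E$, then at the interruption
\[
\theta/\mu\le|y|\le\theta+2E+2\mu^2\theta.
\]
This implies $\theta\le3\mu E$. By 1), $|\xi^+|\le E+(1+2\mu^2)\theta\le\bar E$, so $a^+\le a$.

Finally, suppose $(1-2\mu^2)\theta\ge a+E$. Then $a\le\theta$ and $E\le\theta/2$, so 1) gives $|y|<3\theta<H$ and there is no interruption. Moreover $\theta\ge(a+\delta)+E+\delta$, so the round is successful by e). This proves the second inequality in 3).\mer

Call a maximal run of unsuccessful rounds (possibly empty), together with the successful round that follows it, a \emph{cycle}. Number the cycles $p=0,1,\dots$ and let $A_p$ be the value of $a$ at the start of cycle $p$. By 3), the quantity $a-2\mu\theta$ does not increase from an unsuccessful round to the next round. Hence every round of cycle $p$ satisfies
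\begin{equation}
\label{eq:abound}
a\le A_p+2\mu\theta.
\end{equation}
Using 3) again, each unsuccessful round has $(1-3\mu)\theta<A_p+E$. Thus every cycle is finite. Let $\Theta_p$ be the last, and largest, scale of cycle $p$. If the cycle has more than one round, then
\begin{equation}
\label{eq:long}
\Theta_p\le\kappa(A_p+E).
\end{equation}
Since $\theta_0\le A_0+E$, in all cases $\Theta_0\le K:=\kappa(A_0+E)$.

For $p\ge1$ we have $\Theta_p\ge\Theta_{p-1}/2$, so 2) gives
\begin{equation}
\label{eq:Ap}
A_p\le\bar E+2\mu^2\Theta_p.
\end{equation}
By \eqref{eq:long} and \eqref{eq:Ap}, either cycle $p\ge1$ is a single round and $\Theta_p=\Theta_{p-1}/2$, or
\begin{equation}
\label{eq:star}
\Theta_p\le\Theta_*:=\frac{\kappa(\bar E+E)}{1-2\kappa\mu^2}.
\end{equation}
So the scale is bounded, and once $\Theta_p\le\Theta_*$, the same holds in all later cycles.

From 1), \eqref{eq:abound} and \eqref{eq:Ap}, during cycle $p\ge1$
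\begin{equation}
\label{eq:cycle}
|x|\le\bar E+(1+2\mu^2)\Theta_p.
\end{equation}
During cycle $0$ the same bound holds with $K$ in place of $\Theta_0$, because $A_0+2\mu K\le K$. Define
\[
c_\mu:=1+4\mu+\frac{(1+2\mu^2)\kappa(2+4\mu)}{1-2\kappa\mu^2},
\]
so that $\bar E+(1+2\mu^2)\Theta_*=c_\mu E$. We now distinguish two cases.

\emph{Case 1: there is a start-up stage, or $|x_0|\le\bar E$.} By \eqref{eq:startup}, $|x|\le\bar E$ until the rounds begin. If they begin, then $A_0=\bar E$ and $K\le\Theta_*$. Hence $|x(t)|\le c_\mu E$ for all $t\ge0$.

\emph{Case 2: the rounds begin at $t=0$ and $A_0=|x_0|>\bar E$.} Then $\theta_0\ge|x_0|-E\ge2\mu|x_0|$ and $K\le2\kappa|x_0|$, so cycle $0$ has at most $J$ rounds. Let $t$ belong to cycle $p$. If one of the cycles $1,\dots,p$ has more than one round, \eqref{eq:star} and \eqref{eq:cycle} give $|x(t)|\le c_\mu E$. Otherwise $\Theta_p\le2^{-p}K$ and $t\le(J+p)D$, so $\lambda t\le\mu+p\ln2$. Using $\kappa E\le\Theta_*$,
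\begin{align*}
|x(t)|&\le\bar E+(1+2\mu^2)2^{-p}\kappa(|x_0|+E)\\
&\le c_\mu E+(1+2\mu^2)\kappa\exp(\mu)\exp(-\lambda t)|x_0|.
\end{align*}

As $\mu\to0$, we have $c_\mu\to3$ and $(1+2\mu^2)\kappa\exp(\mu)\to1$. A sufficiently small $\mu$, depending only on $\epsilon$, gives \eqref{eq:headline}.
\end{IEEEproof}

\subsection{Sampled-data control without a plant model}

The preceding controller uses the plant only to select $N$ and the length of the rests. In the semiglobal practical setting, both choices can be tied to the sampling bound.

Given $\bar T$, let $N$ be the largest integer with $\bar T\le\sigma_N^{-2}$ (if there is none, apply $u=0$). Note that $N\to\infty$ as $\bar T\to0$. The controller $\mathcal{C}_{\bar T}$ alternates two phases, starting with the first.
\begin{itemize}
\item \emph{Search:} run $\Sw(N,j/N,0)$ in sampled mode for $j=1,2,\dots$ until a sweep succeeds.
\item \emph{Pause:} apply $u=0$ until the first sampling instant that is at least $1/N$ later.
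\end{itemize}
This rule does not depend on $f$ or on the $g_i$.

\begin{theorem}
\label{thm:sampled}
Let the plant \eqref{eq:plant} satisfy (BG). For all $M,E,R>0$ there is $T^\star>0$ such that, under \eqref{eq:data}, the closed-loop solution with $\mathcal{C}_{\bar T}$ exists for all time and satisfies:
\begin{enumerate}[i)]
\item $|x(t)|\le\max\{|x_0|,\|e\|\}+2\|e\|+R$ for all $t\ge0$;
\item $|x(t)|\le3\|e\|+R$ for all $t\ge R$;
\item on every interval of unit length, $|x(t)|\le\|e\|+R$ outside a set of measure at most $R$.
\end{enumerate}
In particular, $\{\mathcal{C}_{\bar T}\}$ renders \eqref{eq:plant} SP-ISS-VSR with $\gamma(s)=3s$ and $\beta(s,t)=s\exp(-\lambda t)$, for every $\lambda>0$.
\end{theorem}

\begin{IEEEproof}
Let $\delta:=\min\{R,1\}/10$ and $r:=M+2E+1$. Choose $T^\star$ such that $\bar T\le T^\star$ implies $N\ge N_0(r,\delta)$ and
\[
\frac rN\le\delta,\qquad\frac2N\max_{B(r)}|f|\le\delta,\qquad rN(N+1)\tau_N\le R.
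\]
We use Lemma~\ref{lem:sweep} with the error bound $\|e\|$.

Consider a search that starts at $\xi$, and suppose that $A:=\max\{|\xi|,\|e\|\}\le\max\{M,E+2\delta\}$. Let
\[
j^*:=\lceil N(A+\|e\|+2\delta)\rceil,
\]
so that $j^*/N\le A+\|e\|+3\delta\le r$. By b) and induction, if sweep $j\le j^*$ is reached, it starts from a state of norm at most
\[
A+j^*N^{-2}\le A+\delta\le r.
\]
By e), sweep $j^*$ succeeds if it is reached. The search therefore lasts at most $rN\tau_N$, and by a) it satisfies
\begin{equation}
\label{eq:search}
|x|\le A+2\|e\|+4\delta.
\end{equation}
By c), it ends in $B(\|e\|+\delta)$. The following pause lasts at most $2/N$, so $|x|\le\|e\|+2\delta$ during it.

The first search has $A=\max\{|x_0|,\|e\|\}$, and by induction all later ones have $A\le\|e\|+2\delta$. Since the first search ends by time $R$, \eqref{eq:search} and the bound on the pauses give i) and ii). A unit interval meets at most $N+1$ searches, whose total duration is at most $R$. This gives iii).

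For the last assertion, apply i) and ii) with $R':=R/(1+\lambda M)$ in place of $R$, and note that $|x_0|\le\exp(-\lambda t)|x_0|+\lambda MR'$ for $t\le R'$.
\end{IEEEproof}

\begin{remark}
The price of these results is control effort. The number of trials and the input magnitude $\sigma_N$ grow extremely fast with $N$. The family $\mathcal{C}_{\bar T}$ is not locally uniformly bounded in the sense used in \cite{VH19}, and $T^\star$ depends on the plant. In Theorems~\ref{thm:char} and~\ref{thm:gain} the input is bounded on bounded time intervals, but it may grow without bound as the state converges to zero. No uniform lower bound on the time between updates is claimed.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Plants without continuous static stabilizers}

The unicycle has $g_1=(\cos x_3,\sin x_3,0)$ and $g_2=(0,0,1)$. For $f=0$ it has no continuous static stabilizer \cite{Brockett83}. Since $g_1$, $g_2$ and $[g_1,g_2]$ span $\R^3$, Theorems~\ref{thm:gain} and~\ref{thm:sampled} apply. They do so even for a drift with finite escape time, such as $f(x)=|x|^2x$, and for errors so large that the measured heading carries no information about the direction of motion.

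Artstein's circles \cite{Artstein83} form the single-input system $\dot z=z^2u$, with $z\in\mathbb{C}\simeq\R^2$ and $u\in\R$. This system has no continuous static stabilizer either, and it violates (BG). For $z\ne0$ we have $\frac{d}{dt}(1/z)=-u$, so one of the inputs $u=\pm1$ makes $|z|$ decrease to zero. Thus (AC) holds with $\alpha(s)=s$. Theorem~\ref{thm:char} gives a globally ISS controller for every added locally Lipschitz drift that vanishes at the origin.

\subsection{A plant for which no linear gain below $3$ is possible}

Consider the analytic plant with state $x=(p,\varphi)\in\R^2$,
\begin{equation}
\label{eq:bad}
\dot p=\cosh^2(p)\,(\tanh p+u_1\cos\varphi),\qquad\dot\varphi=u_2.
\end{equation}
Here $g_1=(\cosh^2p\cos\varphi,0)$, $g_2=(0,1)$ and $[g_1,g_2]=(\cosh^2p\sin\varphi,0)$, so (BG) holds.

\begin{theorem}
\label{thm:lower}
Suppose that a controller renders \eqref{eq:bad} ISS with gain $\gamma$, or that a family of sampled-data controllers renders it SP-ISS-VSR with gain $\gamma$. Then
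\[
\gamma(s+6)\ge3s\qquad\text{for all }s\ge1.
\]
In particular, $\gamma(s)=cs$ is impossible for $c<3$.
\end{theorem}

\begin{IEEEproof}
We construct two solutions that give the same measurements and on which $u_1$ acts with opposite signs. In the coordinate $q:=\tanh p\in(-1,1)$, the first equation of \eqref{eq:bad} reads
\begin{equation}
\label{eq:q}
\dot q=q+u_1\cos\varphi.
\end{equation}

Fix $s\ge1$ and $0<R\le\tanh(s+1)-\tanh s$. Under either hypothesis there is a controller for which \eqref{eq:iss} holds whenever $|x_0|\le s+4$ and $\|e\|\le s+6$. (In the sampled case, fix a small $\bar T$ and one sampling sequence.) Let $x^0=(p^0,\varphi^0)$ be the solution for $x_0=0$ and $e=0$. Then $|q^0|\le|x^0|\le R$ at all times.

Fix a time $b_0>0$ and let $v(t):=\exp(t-b_0)\tanh s$, so that $\dot v=v$. On $[0,b_0]$ define $x^\pm=(p^\pm,\varphi^\pm)$ by
\[
q^\pm:=v\pm q^0,\qquad\varphi^+:=\varphi^0,\qquad\varphi^-:=\varphi^0+\pi.
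\]
Then $|q^\pm|\le\tanh(s+1)$. By \eqref{eq:q}, both $x^\pm$ solve \eqref{eq:bad} with the input of $x^0$. They are therefore the closed-loop solutions on $[0,b_0]$ for the errors $e^\pm:=x^0-x^\pm$ on $[0,b_0)$. Moreover $|x^\pm(0)|\le s+4$ and $|e^\pm|\le s+1+R+\pi\le s+6$.

Continue $x^+$ recursively. At time $b_j$, set $e^+:=(2s-p^+(b_j),0)$. Hold this value until the first time $b_{j+1}$, if any, at which $|p^+-p^+(b_j)|=1$. Continue $x^-$ by
\[
q^-:=2v-q^+,\qquad\varphi^-:=\varphi^++\pi.
\]
Stop at the first time $\bar t\ge b_0$ with $\max\{q^+,q^-\}=\tanh3s$. Note that this maximum is below $\tanh3s$ at $b_0$.

From $b_0$ until the construction stops, $q^++q^-=2v\ge2\tanh s$, and so
\[
q^\pm\ge2\tanh s-1\ge\tanh(s-1).
\]
The last inequality is equivalent to $\exp(2s-2)(\exp(2)-2)\ge1$, which holds for $s\ge1$. Hence
\begin{equation}
\label{eq:window}
s-1\le p^\pm\le3s.
\end{equation}
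In particular $|e^+|\le s+1$, so each step of the recursion is well defined. The times $b_j$ cannot accumulate. If they did, extending $e^+$ by zero would give an admissible error whose solution is discontinuous at the limit time. Since $\max\{q^+,q^-\}\ge v$ and $v$ is unbounded, $\bar t$ is finite.

On $[b_0,\bar t)$ the measurement is $y=x^++e^+=(2s+\zeta,\varphi^+)$, with $|\zeta|\le1$. By \eqref{eq:window}, the error $e^-:=y-x^-$ satisfies $|e^-|\le s+2+\pi\le s+6$. By \eqref{eq:q}, $x^-$ solves \eqref{eq:bad} with the same input as $x^+$. Thus it is the closed-loop solution for $e^-$.

Extend both errors by zero from $\bar t$ on. One of $p^\pm(\bar t)$ equals $3s$, so \eqref{eq:iss} yields
\[
3s\le\beta(s+4,b_0)+\gamma(s+6)+R.
\]
Let $b_0\to\infty$ and then $R\to0$.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

With memory and unconstrained inputs, asymptotic controllability of the driftless model is exactly the condition under which ISS with respect to state measurement errors can be achieved for every locally Lipschitz drift vanishing at the origin. For bracket-generating inputs, the infimum of the achievable linear gains is at most $3$ for every plant and equals $3$ for \eqref{eq:bad}. In the semiglobal practical sense this worst-case value is attained without a plant model, so knowing the model does not improve it.

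We have not determined whether $\epsilon$ can be removed from the gain in \eqref{eq:headline}, or how much control effort a prescribed gain requires. Plants that need their drift in order to reach the origin are outside the scope of these results.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:steer}]
i) Fix $\xi\in B(r)$. Take the input given by (AC) and a time $S$ with $|\bar x(S)|<\rho/2$. By Gronwall's inequality, the solution on $[0,S]$ depends continuously on the input in $L^1$. It is therefore a uniform limit of solutions with piecewise constant inputs.

For a constant input $u$, flowing successively along the $g_i$ for the times $u_ih$ differs from the time-$h$ flow of $\sum_iu_ig_i$ by $O(h^2)$, uniformly on compact sets. The intermediate points lie within $O(h)$ of the starting point. Repeating such steps with $h$ small, we obtain a word whose path lies in the interior of $B(\alpha(|\xi|)+\rho)$ and ends in the interior of $B(\rho)$.

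By continuity, the same word has the required properties for all initial states near $\xi$. Finitely many words thus serve all of $B(r)$, and they can all be written in $Q_N$ for every large $N$.

ii) We use the classical commutator formula (see, e.g., \cite{MM92}). If $X$ is an iterated bracket of length $k$ of the fields $\pm g_i$, there is a fixed composition of their flows, each for the time $s\ge0$, that maps $a$ to
\begin{equation}
\label{eq:comm}
a+s^kX(a)+O(s^{k+1})\qquad(s\to0).
\end{equation}
By Taylor's theorem, the remainder is uniform on compact sets.

Let $\Omega:=B(r+\rho)$. By (BG) and compactness, finitely many brackets $X_1,\dots,X_d$, of lengths $k_1,\dots,k_d$, span $\R^n$ at every point of $\Omega$. The least-norm coefficients that represent a vector $v$ at $a\in\Omega$ are continuous in $(a,v)$ and linear in $v$. Enlarging the list by the negatives of the brackets, and taking positive and negative parts, we can write
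\[
v=\sum_{j=1}^dc_j(a,v)X_j(a),\qquad0\le c_j(a,v)\le C|v|,
\]
with continuous $c_j$ and a constant $C$.

Concatenate the motions \eqref{eq:comm} with $s=c_j(a,v)^{1/k_j}$, for $j=1,\dots,d$. This gives a word $W(a,v)$ of fixed length, which we may take to be a multiple of $m$. It depends continuously on $(a,v)$. As $v\to0$, uniformly in $a\in\Omega$,
\[
W(a,v)\to0,\qquad\Psi(W(a,v),a)=a+v+o(|v|).
\]
Choose an integer $P$ so large that, for $a\in\Omega$ and $|v|\le2r/P$, the entries of $W(a,v)$ lie in $[-1,1]$, its path stays within $\rho/2$ of $a$, and
\[
|\Psi(W(a,v),a)-a-v|\le\rho/(2P).
\]

Given $\xi,z\in B(r)$, set $v:=(z-\xi)/P$, $a_0:=\xi$ and $a_{l+1}:=\Psi(W(a_l,v),a_l)$. By induction,
\[
|a_l-\xi-lv|\le l\rho/(2P),\qquad0\le l\le P,
\]
and in particular $a_l\in\Omega$. Let $\omega(z)$ be the concatenation of $W(a_0,v),\dots,W(a_{P-1},v)$. It is continuous in $z$, and its length is independent of $\xi$ and $z$. Its path lies within $\rho$ of the segment from $\xi$ to $z$ and ends within $\rho/2$ of $z$. Appending zeros gives the result for all larger $N$.
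\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Sontag89}
E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, pp.~435--443, 1989.

\bibitem{MRS04}
M.~Malisoff, L.~Rifford, and E.~D. Sontag, ``Global asymptotic controllability implies input-to-state stabilization,'' \emph{SIAM J. Control Optim.}, vol.~42, 2004. arXiv:math/0305067.

\bibitem{Freeman95}
R.~A. Freeman, ``Global internal stabilizability does not imply global external stabilizability for small sensor disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~40, pp.~2119--2122, 1995.

\bibitem{VH19}
A.~J. Vallarella and H.~Haimovich, ``State measurement error-to-state stability results based on approximate discrete-time models,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019. arXiv:1803.08970.

\bibitem{NTK99}
D.~Ne\v{s}i\'c, A.~R. Teel, and P.~V. Kokotovi\'c, ``Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations,'' \emph{Syst. Control Lett.}, vol.~38, pp.~259--270, 1999.

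\bibitem{VCH21}
A.~J. Vallarella, P.~Cardone, and H.~Haimovich, ``Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models,'' \emph{Automatica}, 2021. arXiv:2007.14011.

\bibitem{Sontag99}
E.~D. Sontag, ``Clocks and insensitivity to small measurement errors,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~537--557, 1999.

\bibitem{PT06}
C.~Prieur and E.~Tr\'elat, ``Quasi-optimal robust stabilization of control systems,'' \emph{SIAM J. Control Optim.}, vol.~45, 2006. arXiv:math/0607457.

\bibitem{FK96}
R.~A. Freeman and P.~V. Kokotovi\'c, \emph{Robust Nonlinear Control Design: State-Space and Lyapunov Techniques}. Birkh\"auser, 1996.

\bibitem{Fah99}
N.~Chung Siong Fah, ``Input-to-state stability with respect to measurement disturbances for one-dimensional systems,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~99--121, 1999.

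\bibitem{NS98}
D.~Ne\v{s}i\'c and E.~D. Sontag, ``Input-to-state stabilization of linear systems with positive outputs,'' \emph{Syst. Control Lett.}, vol.~35, pp.~245--255, 1998.

\bibitem{CBD23}
H.~Chen, A.~Bisoffi, and C.~De~Persis, ``Data-driven input-to-state stabilization with respect to measurement errors,'' arXiv:2309.09050, 2023.

\bibitem{AHP07}
A.~P. Aguiar, J.~P. Hespanha, and A.~M. Pascoal, ``Switched seesaw control for the stabilization of underactuated vehicles,'' \emph{Automatica}, vol.~43, 2007.

\bibitem{ST05}
R.~G. Sanfelice and A.~R. Teel, ``On hybrid controllers that induce input-to-state stability with respect to measurement noise,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2005.

\bibitem{Lobry72}
C.~Lobry, ``Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs,'' \emph{Czechoslovak Math. J.}, vol.~22, pp.~230--237, 1972.

\bibitem{Mar85}
B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol.~6, pp.~87--91, 1985.

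\bibitem{Coron92}
J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Syst.}, vol.~5, pp.~295--312, 1992.

\bibitem{TP01}
A.~R. Teel and D.~Popovi\'c, ``Solving smooth and nonsmooth multivariable extremum seeking problems by the methods of nonlinear programming,'' in \emph{Proc. American Control Conf.}, 2001.

\bibitem{SK13}
A.~Scheinker and M.~Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{LN07}
D.~Liberzon and D.~Ne\v{s}i\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~767--781, 2007.

\bibitem{Brockett83}
R.~W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983, pp.~181--191.

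\bibitem{Artstein83}
Z.~Artstein, ``Stabilization with relaxed controls,'' \emph{Nonlinear Anal.}, vol.~7, pp.~1163--1173, 1983.

\bibitem{MM92}
M.~Mauhart and P.~W. Michor, ``Commutators of flows and fields,'' \emph{Arch. Math. (Brno)}, vol.~28, 1992.

\end{thebibliography}
\end{document}
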